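\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ra}{R^{\mathrm a}}
\newcommand{\Rs}{R^{\mathrm s}}
\begin{document}

\title{\LARGE\bfseries The price of symmetry is $3+2\sqrt2$ for two-player
rendezvous search on complete graphs with arbitrary extra information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players wish to meet on a complete graph of $n$ locations. They may have
any prior information about how their labellings of the locations are related,
provided that it treats the two players alike. We ask how much they can lose by
having to use the same randomized strategy. We prove that their least expected
meeting time is at most $3+2\sqrt2\approx5.83$ times what they could achieve
with different strategies, and that no smaller constant holds for all $n$ and
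all such information. The bound is achieved by allocating roles with
independent fair coins. Weber showed that dependence between successive
attempts to meet is useful on $K_4$. Our main task is to show that no such
dependence can improve the worst-case ratio. This follows from a sharp
inequality for covers of a complete graph by bipartite graphs.
\end{abstract}

\section{The price of symmetry}

Two players start at different vertices, or locations, of the complete graph
$K_n$. At each of the steps $1,2,\dots$ each of them visits a location of his
choice, and they learn nothing until the first step $T$ at which they are
together. Their aim is to minimize $ET$. The least value is $\Ra$ if they may
use different strategies, and $\Rs$ if they must use independent copies of one
randomized strategy. These are the asymmetric and symmetric rendezvous values
of Alpern (1995).

In the standard game the players' labellings of the locations are unrelated.
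Anderson and Weber (1990) showed that asymmetric players should let one wait
while the other tours, so that $\Ra=n/2$. They proposed that symmetric players
imitate this by choosing a role at random, afresh in each block of $n-1$ steps.
That is optimal for $n=2$, and also for $n=3$ (Weber, 2012). For $n=4$, Weber
(2009) did slightly better by making successive tours dependent. Cembrano,
Fischer and Klimm (2026a) found improvements for all $n\ge4$, and they (2026b)
and Du (2026) have found improvements that persist as $n\to\infty$. Lower
bounds that separate $\Rs$ from $\Ra$ are due to Dani, Hayes, Moore and Russell
(2016), to Bonamy, Pilipczuk, Sereni and Weber (2023), and to Du. Thus the
ratio $\Rs/\Ra$ is $2$ for $n=2$, is $5/3$ for $n=3$, and by Du's bounds lies
between $1.62$ and $1.66$ for large $n$.

Weber (2009) also reports Fan's discovery that a shared sense of clockwise lets
the players beat the Anderson--Weber strategy on $K_4$. So the best way to
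break symmetry can depend on what the players know, and independent choices of
role need not be best. We ask what can be said whatever they know. Can every
asymmetric strategy be imitated with bounded loss? If so, what is the least
loss that can be guaranteed, and is dependence needed to guarantee it?

We allow extra information of the following general kind. Each player calls
the locations $1,\dots,n$, giving the label $1$ to his starting location.
Nature draws a triple $(\pi,\omega,\omega')$ from a known distribution on a
finite set. Here $\pi$ is a permutation with $\pi(1)\ne1$, and the location
that player I calls $i$ is called $\pi(i)$ by player II. Player I is told the
signal $\omega$, and player II is told $\omega'$. We assume only that nature
treats them alike:
\begin{equation}\label{eq:exch}
(\pi,\omega,\omega')\quad\text{and}\quad(\pi^{-1},\omega',\omega)
\quad\text{have the same distribution.}
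\end{equation}
A strategy assigns to each signal a distribution on infinite sequences of
labels, and $\Ra$ and $\Rs$ are the infima of $ET$ over pairs of strategies and
over common strategies. We call this a \emph{game on $K_n$ with extra
information}. The standard game has no signals and $\pi$ uniform subject to
$\pi(1)\neq1$. In Fan's game $\pi$ is a random nontrivial rotation. Shared
landmarks, unreliable maps and nonuniform starting positions are also covered.

\begin{theorem}\label{thm:main}
In every two-player game on $K_n$ with extra information satisfying
\eqref{eq:exch},
\[
\Rs\le(3+2\sqrt2)\,\Ra .
\]
The supremum of $\Rs/\Ra$ over all $n$ and all these games equals $3+2\sqrt2$,
even if we admit only games without signals.
\end{theorem}

We call this supremum the price of symmetry. Section~\ref{sec:upper} gives a
simple strategy that proves the inequality. The lower bound must hold against
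strategies with any amount of memory and dependence. We first solve a modified
problem exactly, in Section~\ref{sec:modified}, and then return to the game in
Section~\ref{sec:lower}. Section~\ref{sec:more} gives bounds, sharp only up to
constant factors, for other graphs and for more players. Throughout we write
\[
\gamma=1+\sqrt2=\sum_{r\ge1}2^{-r/2},\qquad\text{so that}\qquad
\gamma^2=3+2\sqrt2 .
\]

\section{A strategy that interleaves its attempts}\label{sec:upper}

Asymmetric players gain nothing by randomizing. So take a pair of
deterministic strategies, in which player I visits $a_j(\omega)$ at step $j$
and player II visits $b_j(\omega')$. Let $T^{\mathrm a}$ be their meeting time.

Our symmetric players make infinitely many attempts at this pair of
strategies. They run the attempts side by side at different speeds, as in the
dovetailing of Levin (1973). List the pairs $(j,r)$ of positive integers in
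increasing order of $j2^{r/2}$, breaking ties in a fixed way. The position of
$(j,r)$ in the list is at most
\begin{equation}\label{eq:position}
\sum_{r'\ge1}\bigl\lfloor j2^{(r-r')/2}\bigr\rfloor\le\gamma\,j\,2^{r/2}.
\end{equation}
Each player tosses one fair coin for each $r$. If $(j,r)$ is the $t$th pair in
the list, then at step $t$ he visits $a_j$ if his $r$th coin shows heads and
$b_j$ if it shows tails, evaluating these at his own signal.

Let $R$ be the first $r$ for which the players' coins differ, so that
$P(R=r)=2^{-r}$. In attempt $R$ the players have opposite roles. The first $j$
at which this attempt brings them together is either
$T^{\mathrm a}(\pi,\omega,\omega')$ or $T^{\mathrm a}(\pi^{-1},\omega',\omega)$.
By \eqref{eq:exch} it has, given all the coins, the distribution of
$T^{\mathrm a}$. Hence by \eqref{eq:position}
\[
ET\le\sum_{r\ge1}2^{-r}\,\gamma\,2^{r/2}\,ET^{\mathrm a}
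=\gamma^2\,ET^{\mathrm a}.
\]
This proves the first part of Theorem~\ref{thm:main}.

\section{A modified problem in which independent coins are optimal}
\label{sec:modified}

Imagine that at certain times a player may say $+$, say $-$, or stay silent.
The players meet when one says $+$ and the other says $-$. Speaking at time $s$
costs $1/s$. In Section~\ref{sec:lower} this cost will represent the other uses
to which the step could have been put.

Formally, let $(\Omega,\mu)$ be a probability space, which describes one
player's private randomness. A \emph{test} consists of two disjoint measurable
sets $A_k,B_k$, called its sides, and a time $s_k>0$. A point \emph{takes part}
in the test if it lies in $A_k\cup B_k$, and we put $c_k=\mu(A_k\cup B_k)$. The
test \emph{separates} two points if they lie in different sides. A \emph{plan}
is a family of tests with only finitely many times below any bound. Let
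$\tau(x,y)$ be the time of the earliest test that separates $x$ and $y$, or
$\infty$ if there is none. The \emph{cost} of the plan is
\[
L=\iint\tau\,d\mu\,d\mu+\sum_k\frac{c_k}{s_k}\,.
\]
If everyone takes part in a test at time $2^{r/2}$ for each $r\ge1$, choosing
his side with a fresh fair coin, then both terms equal $\gamma$.

\begin{theorem}\label{thm:plan}
Every plan, on every probability space, has $L\ge2\gamma$.
\end{theorem}

Let $C\le2\gamma$ be the infimum of $L$ over all spaces and plans. The problem
is self-similar. If $U\subseteq\Omega$ has measure $u>0$, and we keep any
subfamily of the tests, then
\begin{equation}\label{eq:scale}
L(U):=\iint_{U\times U}\tau\,d\mu\,d\mu
+\sum_k\frac{\mu\bigl(U\cap(A_k\cup B_k)\bigr)}{s_k}
=u^{3/2}L_U\ge u^{3/2}C,
\end{equation}
where $L_U$ is the cost of the plan on $(U,\mu/u)$ that has these tests at
times $s_k\sqrt u$.

If everyone took part in the earliest test we could apply \eqref{eq:scale} to
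its two sides, and $C\ge2\gamma$ would follow quickly. The difficulty comes
from the players who stay silent. We first prove an estimate that is nearly
sharp. It shows that few players can be silent in the earliest test of a good
plan. We then use it again to show that these few are delayed by enough to
cancel what they save.

\subsection*{An estimate at a single time}

Put
\[
f(t)=(\mu\times\mu)\{\tau>t\},\qquad c(t)=\sum_{k:\,s_k\le t}c_k,
\qquad\text{so that}\qquad
L=\int_0^\infty\Bigl(f(t)+\frac{c(t)}{t^2}\Bigr)dt .
\]
Let $b=1-2^{-1/2}$ and define
\[
F(i+v)=2^{-i}(1-bv)^2,\qquad i=0,1,2,\dots,\quad 0\le v\le1 .
\]
Thus $\sqrt F$ is the convex, piecewise linear function that equals $2^{-i/2}$
at each integer $i$. The next lemma is a second-moment form of the random
choice of sides that is used to prove the covering inequalities of Hansel
(1964) and of Katona and Szemer\'edi (1967).

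\begin{lemma}\label{lem:F}
In every plan, $f(t)\ge F(c(t))$ for all $t$.
\end{lemma}

\begin{proof}
Consider the tests with $s_k\le t$. Let $r(x)$ be the number of these in which
$x$ takes part, so that $\int r\,d\mu=c(t)$. Choose a side of each test,
uniformly and independently. Let $\chi_x$ be the indicator that $x$ lies in the
chosen side of all his $r(x)$ tests, and let $X=\int2^{r(x)/2}\chi_x\,d\mu(x)$.
If $\tau(x,y)\le t$ then $\chi_x\chi_y=0$. In any case
$E[\chi_x\chi_y]\le2^{-\max\{r(x),r(y)\}}\le2^{-(r(x)+r(y))/2}$. Therefore
\[
f(t)\ge E[X^2]\ge(EX)^2=\Bigl(\int2^{-r/2}\,d\mu\Bigr)^2\ge F(c(t)),
\]
where the last step is Jensen's inequality for $\sqrt F$.
\end{proof}

\begin{lemma}\label{lem:int}
Let $G$ be continuous and piecewise continuously differentiable on
$[0,\infty)$, and decrease to $0$. If $h(t)\ge G(c(t))$ for all $t>0$, then
\[
\int_0^\infty\Bigl(h(t)+\frac{c(t)}{t^2}\Bigr)dt
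\ge2\int_0^\infty\sqrt{-G'(v)}\,dv .
\]
\end{lemma}

\begin{proof}
For every $c\ge0$,
\[
G(c)+\frac c{t^2}=\int_c^\infty-G'(v)\,dv+\int_0^c\frac{dv}{t^2}
\ge\int_0^\infty\min\{-G'(v),t^{-2}\}\,dv .
\]
Integrate over $t$, using $\int_0^\infty\min\{a,t^{-2}\}\,dt=2\sqrt a$.
\end{proof}

We shall take $G$ to consist of one or two line segments followed by the graph
of $F$. A segment of width $w$ that drops by $d$ contributes $\sqrt{wd}$ to
$\int\sqrt{-G'}$. The tail contributes $I(c)=\int_c^\infty\sqrt{-F'}$.
Integrating over each unit interval and summing a geometric series gives
\[
I(1+v)=\frac2{3\sqrt b}\Bigl[(1-bv)^{3/2}-2^{-3/4}
+\gamma\bigl(1-2^{-3/4}\bigr)\Bigr],\qquad0\le v\le1 .
\]
We need four values:
\begin{equation}\label{eq:values}
\begin{aligned}
F(1.15)&=0.45703\ldots, &\qquad I(1.15)&=1.6247\ldots,\\
F(1.95)&=0.26046\ldots, &\qquad I(1.95)&=1.2284\ldots.
\end{aligned}
\end{equation}

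\subsection*{The delay suffered by an outsider}

Suppose an outsider joins the side $A_k$ of every test, free of charge. He is
separated from $y$ at time $\zeta(y)=\min\{s_k:y\in B_k\}$, with
$\min\emptyset=\infty$. Let $Z=\int\zeta\,d\mu$. The next lemma says that a
plan of nearly least cost cannot make $Z$ much smaller than $3/2$.

\begin{lemma}\label{lem:out}
In every plan, $L+\theta Z\ge C+\frac32\theta$ for $0<\theta\le\frac14$.
\end{lemma}

\begin{proof}
It is enough to show that
\begin{equation}\label{eq:quarter}
L+\tfrac14Z\ge2\gamma+\tfrac38 ,
\end{equation}
since $L+\theta Z$ is a convex combination of $L$ and $L+\frac14Z$, and
$L\ge C$ and $2\gamma\ge C$. Let $h(t)=f(t)+\frac14\mu\{\zeta>t\}$. The left
side of \eqref{eq:quarter} is $\int_0^\infty(h+c/t^2)\,dt$. We claim that at
every time $t$,
\begin{equation}\label{eq:lines}
h\ge\frac54-\frac{81}{128}\,c\qquad\text{and}\qquad
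h\ge\frac{127}{128}-\frac38\,c .
\end{equation}

Before any test, $h=5/4$. A test with $\mu(B_k)=qc_k$ reduces $h$ by at most
\[
2q(1-q)c_k^2+\tfrac14qc_k\le\bigl(\tfrac94q-2q^2\bigr)c_k
\le\tfrac{81}{128}\,c_k .
\]
This proves the first inequality.

For the second, suppose there are $d$ tests up to time $t$. Give each point a
word $w\in\{+,-,0\}^d$, which records for each test whether it lies in $A_k$,
in $B_k$, or in neither. The \emph{length} $r(w)$ is the number of nonzero
letters. Two words \emph{conflict} if they have opposite signs in some place,
and a word is \emph{plain} if it has no $-$. If $p_w$ is the probability of
$w$, then
\[
h+\tfrac38c=\Phi(p):=\sum_{w,w'\text{ not in conflict}}p_wp_{w'}+\sum_wa_wp_w,
\qquad a_w=\frac{3r(w)+2\cdot1\{w\text{ is plain}\}}8 .
\]
We now use the argument of Motzkin and Straus (1965). Among all distributions
on words that minimize $\Phi$, take one with smallest support. If two distinct
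words in its support did not conflict, then $\Phi$ would change linearly as
mass is moved between them, and one of them could be removed. So all words in
the support conflict, and $\Phi=\sum_w(p_w^2+a_wp_w)$.

Filling in the zeros of a word in all possible ways gives a subcube of
$\{+,-\}^d$. The subcubes of the support are disjoint, so
$\sum2^{-r(w)}\le1$. If they fill the cube, then exactly one of them contains
$(+,\dots,+)$, so exactly one word is plain.

If the support has a word of length $0$, then it has no other word, and
$\Phi=5/4$. If it has two words of length $1$, then it has no others. In this
case $c=1$, and the first inequality of \eqref{eq:lines} gives
$\Phi\ge127/128$. In the remaining cases we use
$p^2+ap\ge\frac{11}8p-\frac14(\frac{11}8-a)_+^2$, valid for $p\ge0$, to get
\[
\Phi\ge\frac{11}8-\frac{V}{256},\qquad
V=\sum_{w\text{ in the support}}(11-8a_w)_+^2 .
\]
The terms of $V$ are as follows.
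\[
\begin{array}{l|cccc}
\text{length}&1&2&3&\ge4\\\hline
\text{not plain}&64&25&4&0\\
\text{plain}&36&9&0&0
\end{array}
\]
There are four possibilities.
\begin{enumerate}
\item One word has length $1$ and two have length $2$. They fill the cube, so
one is plain, and $V\le64+25+9=98$.
\item One word has length $1$ and $i\le1$ have length $2$. Then
$V\le64+25i+4(4-2i)\le97$.
\item Four words have length $2$. They fill the cube, and $V=75+9=84$.
\item No word has length $1$ and $i\le3$ have length $2$. Then
$V\le25i+4(8-2i)\le83$.
\end{enumerate}
Thus $\Phi\ge\frac{11}8-\frac{98}{256}=\frac{127}{128}$, and \eqref{eq:lines}
is proved.

Let $G$ join the points $(0,\frac54)$, $(1,\frac{79}{128})$ and
$(1.95,F(1.95))$ by line segments, and equal $F$ thereafter. Both lines in
\eqref{eq:lines} pass through $(1,\frac{79}{128})$, and at $c=1.95$ the second
has height $0.2609375>F(1.95)$. So \eqref{eq:lines} and Lemma~\ref{lem:F} give
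$h\ge G(c)$. By Lemma~\ref{lem:int} and \eqref{eq:values},
\begin{align*}
\tfrac12\bigl(L+\tfrac14Z\bigr)
&\ge\sqrt{\tfrac{81}{128}}
+\sqrt{0.95\bigl(\tfrac{79}{128}-F(1.95)\bigr)}+I(1.95)\\
&>0.7954+0.5821+1.2284=2.6059 .
\end{align*}
Since $\gamma+\frac3{16}<2.6018$, this proves \eqref{eq:quarter}.
\end{proof}

\subsection*{Splitting at the earliest test}

\begin{proof}[Proof of Theorem~\ref{thm:plan}]
We show that every plan of finite cost satisfies
\begin{equation}\label{eq:goal}
L\ge C+\tfrac16(2\gamma-C).
\end{equation}
Taking the infimum over plans then gives $C\ge2\gamma$.

We begin by adjusting the times. Assign almost every pair $(x,y)$ to the
earliest test that separates it, breaking ties in a fixed order. Let $g_k$ be
the measure of the pairs assigned to test $k$. Then $\sum g_k=1$ and
$g_k\le2\mu(A_k)\mu(B_k)\le c_k^2/2$. Discard the tests with $g_k=0$, and give
the others the new times $s_k'=\sqrt{c_k/g_k}$. We have
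\[
L\ge\sum_k\Bigl(g_ks_k+\frac{c_k}{s_k}\Bigr)
\ge\sum_k\Bigl(g_ks_k'+\frac{c_k}{s_k'}\Bigr)=:\tilde L .
\]
If $s_k'\le t$, then $c_k\ge2/t^2$ and so $c_k/s_k'\ge2/t^3$. This can hold for
only finitely many $k$, so the retimed tests form a plan. Its cost $L'$ is at
most $\tilde L$, because each pair is separated no later than the new time of
the test to which it was assigned. From now on $\tau$, $f$ and $c$ refer to the
retimed plan. Let $(A,B)$ be the sides of an earliest test in it, and let $s$
be its time. Then $1/s^2=\max_kg_k/c_k$.

\medskip\noindent\emph{Case 1: $1/s^2\le0.472$.} Let
$h(t)=\sum_{k:\,s_k'>t}g_k$. Then $\tilde L=\int_0^\infty(h+c/t^2)\,dt$. Also
$h\ge1-0.472\,c$, and $h\ge f\ge F(c)$. Let $G$ join $(0,1)$ to
$(1.15,F(1.15))$ by a line segment, and equal $F$ thereafter. Since
$1-0.472\times1.15=0.4572>F(1.15)$, we have $h\ge G(c)$. By
Lemma~\ref{lem:int} and \eqref{eq:values},
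\[
\tfrac12\tilde L\ge\sqrt{1.15\,(1-F(1.15))}+I(1.15)>0.7901+1.6247
=2.4148>\gamma .
\]
So $L>2\gamma$, and \eqref{eq:goal} holds.

\medskip\noindent\emph{Case 2: $1/s^2>0.472$.} Let
$S=\Omega\setminus(A\cup B)$. Write $\alpha,\beta,\sigma$ for the measures of
$A,B,S$, naming the sides so that $\alpha\ge\beta$. We have
$2\alpha\beta/(\alpha+\beta)\ge1/s^2>0.472$, and so $1/\alpha+1/\beta<4.24$.
On the other hand, the Cauchy--Schwarz inequality gives
\[
\bigl(\alpha+\tfrac98\beta\bigr)\Bigl(\frac1\alpha+\frac1\beta\Bigr)
\ge\Bigl(1+\sqrt{9/8}\Bigr)^2>4.24 .
\]
Hence $\alpha+\frac98\beta>1$, and we have
\begin{equation}\label{eq:small}
\sigma<\beta/8,\qquad 1/5<\beta\le1/2 .
\end{equation}

The test $(A,B)$ separates no pair within $A\cup S$, no pair within $B$, and no
pair in $S\times B$. Define $L(A\cup S)$ and $L(B)$ as in \eqref{eq:scale},
using all the other retimed tests. Then
\begin{equation}\label{eq:split}
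L'=2\alpha\beta s+\frac{\alpha+\beta}s+L(A\cup S)
+\Bigl[L(B)+2\iint_{S\times B}\tau\,d\mu\,d\mu\Bigr].
\end{equation}

We treat each point of $S$ as an outsider to $B$. Suppose $\sigma>0$ and fix
$x\in S$. Name the sides of every other test so that $x\notin B_k$; this does
not alter $L(B)$. Test $k$ can now separate $x$ from $y$ only if $y\in B_k$. So
$\int_B\tau(x,y)\,d\mu(y)\ge\sqrt\beta\,Z_B$, where $Z_B$ is the value of $Z$
for the rescaled plan on $B$. By \eqref{eq:small} we may apply
Lemma~\ref{lem:out} with $\theta=2\sigma/\beta$, to get
\[
L(B)+2\sigma\int_B\tau(x,y)\,d\mu(y)
\ge\beta^{3/2}\Bigl(L_B+\frac{2\sigma}\beta Z_B\Bigr)
\ge C\beta^{3/2}+3\sigma\sqrt\beta .
\]
Averaging over $x\in S$ shows that the bracket in \eqref{eq:split} is at least
$C\beta^{3/2}+3\sigma\sqrt\beta$. If $\sigma=0$ this follows directly from
\eqref{eq:scale}. Hence
\[
L'\ge2\sqrt{2\beta}\,\Bigl(\sqrt{\alpha(\alpha+\beta)}
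+\frac{3\sigma}{2\sqrt2}\Bigr)+C\bigl(\beta^{3/2}+(1-\beta)^{3/2}\bigr).
\]
Now $9\alpha(\alpha+\beta)-2(2\alpha+\beta)^2
=(\alpha-\beta)(\alpha+2\beta)\ge0$, and therefore
\[
\Bigl(\sqrt{\alpha(\alpha+\beta)}+\frac{3\sigma}{2\sqrt2}\Bigr)^2
\ge\alpha(\alpha+\beta)+\sigma(2\alpha+\beta)+\sigma^2
=(\alpha+\sigma)(\alpha+\beta+\sigma)=1-\beta .
\]
Writing $D=1-\beta^{3/2}-(1-\beta)^{3/2}$, we obtain
\begin{equation}\label{eq:tree}
L'\ge2\sqrt{2\beta(1-\beta)}+C(1-D).
\end{equation}
This is the bound we would have had if nobody had been silent.

Finally, put $z=\sqrt\beta+\sqrt{1-\beta}\in(1,\sqrt2\,]$. Then
$2\sqrt{\beta(1-\beta)}=z^2-1$ and $D=\frac12(z-1)^2(z+2)$, so
\[
\frac{2\sqrt{2\beta(1-\beta)}}D
=\frac{2\sqrt2}3\Bigl(\frac2{z-1}+\frac1{z+2}\Bigr).
\]
The right side decreases in $z$ and equals $2\gamma$ at $z=\sqrt2$. Thus
\eqref{eq:tree} gives $L\ge L'\ge C+(2\gamma-C)D$. Since $D$ increases with
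$\beta$ on $[0,\frac12]$, \eqref{eq:small} gives $D\ge1-9/(5\sqrt5)>1/6$. This
proves \eqref{eq:goal}.
\end{proof}

The theorem has a consequence for finite graphs. Hansel's inequality says that
bipartite graphs covering the edges of $K_N$ have at least $N\log_2N$ vertices
in all. We get a companion inequality that also counts their edges.

\begin{corollary}
If the edges of $K_N$ are covered by finitely many bipartite graphs, the $k$th
having $v_k$ vertices and $e_k\ge1$ edges, then
\[
\sum_k\sqrt{2e_kv_k}\ge(1+\sqrt2)\bigl(N^{3/2}-N\bigr).
\]
Equality is attained whenever $N$ is a power of $2$.
\end{corollary}

\begin{proof}
Let a point of $\Omega$ be a uniform vertex together with a sequence of fair
coins. Use the two sides of the $k$th graph as a test at time
$\sqrt{Nv_k/(2e_k)}$, and the $r$th coin as a test at time $2^{r/2}\sqrt N$.
This plan costs at most $2N^{-3/2}\sum_k\sqrt{2e_kv_k}+2\gamma N^{-1/2}$, and
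Theorem~\ref{thm:plan} applies. For equality, take the vertices to be binary
strings, and put an edge in the $k$th graph if its ends first differ in place
$k$.
\end{proof}

\section{Games in which the constant cannot be improved}\label{sec:lower}

We now prove the second part of Theorem~\ref{thm:main}. Each player will hold a
list of $m$ ordered pairs of locations. At one unknown position the two lists
name the same two locations, in opposite orders. The rest of the lists is
almost useless.

Let $m\ge3$, $K=\lceil\ln m\rceil$, $N=Km$ and $n=N^2+3$. Pick $2m$ distinct
labels other than the starting label, and call them $j^+$ and $j^-$ for
$j=1,\dots,m$. Nature draws $J\in\{1,\dots,m\}$ with
\[
P(J=j)=\frac1{\kappa j^2},\qquad\kappa=\sum_{j=1}^m\frac1{j^2}<2 .
\]
The permutation $\pi$ exchanges $J^+$ and $J^-$, and acts on the other $n-2$
labels as a uniformly random derangement. There are no signals. Then
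$\pi(1)\ne1$, and \eqref{eq:exch} holds.

Write $H_m=1+\frac12+\dots+\frac1m$. If at step $j$ player I visits $j^+$ and
player II visits $j^-$, then they meet by step $J$. So
\begin{equation}\label{eq:asym}
\kappa\Ra\le H_m .
\end{equation}

Consider any symmetric strategy, and let $(x_t)$ and $(y_t)$ be the two
players' sequences of labels. These are independent of each other and of
nature's draw. Let $T_j$ be the first $t$ for which $\{x_t,y_t\}=\{j^+,j^-\}$.
Condition on $J$ and the two sequences. A meeting at a step $t<T_J$ is possible
only if $x_t\notin\{J^+,J^-\}$, and then $\pi(x_t)$ is uniform over $n-3=N^2$
labels. So $P(T<\min\{T_J,N\})\le1/N$, which gives $ET\ge E[\min\{T_J,N\}]-1$.
It follows that
\begin{equation}\label{eq:sym}
\kappa\,ET\ge W-2,\qquad\text{where}\quad
W=\sum_{j=1}^m\frac{E[\min\{T_j,N\}]}{j^2}\,.
\end{equation}
Let $Q(t)=\sum_jj^{-2}P(T_j>t)$, so that $W=\sum_{t=0}^{N-1}Q(t)$. Since
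$\sum_{t=m}^{N-1}1/t\ge\ln K$, there is an integer $u$ with
\[
m\le u<N,\qquad uQ(u)\le W/\ln K .
\]

For each $j$ we make a plan. A point of its space is a player's sequence,
together with an independent sequence of fair coins. For $t\le u$ there is a
test with sides $\{x_t=j^+\}$ and $\{x_t=j^-\}$ at time $t/(\gamma j)$. For
$r\ge1$ there is a test given by the $r$th coin at time $u2^{r/2}/(\gamma j)$.
Given that $T_j>u$, the coins separate the players at expected time
$\gamma u/(\gamma j)=(u+\sqrt2\,u)/(\gamma j)$. So, writing
$c_{jt}=P(x_t\in\{j^+,j^-\})$, we find from Theorem~\ref{thm:plan} that
\[
2\gamma\le\frac{E[\min\{T_j,u\}]+\sqrt2\,u\,P(T_j>u)}{\gamma j}
+\gamma j\Bigl(\sum_{t=1}^u\frac{c_{jt}}t+\frac\gamma u\Bigr).
\]
Multiply by $\gamma/j$ and sum over $j$. A player visits only one location at
each step, so $\sum_jc_{jt}\le1$. We obtain
\[
2\gamma^2H_m\le W+\sqrt2\,uQ(u)+\gamma^2\Bigl(H_u+\frac{\gamma m}u\Bigr)
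\le W\Bigl(1+\frac{\sqrt2}{\ln K}\Bigr)+\gamma^2\bigl(H_m+\ln K+\gamma\bigr).
\]
This bounds $W$ from below for every symmetric strategy. With \eqref{eq:asym}
and \eqref{eq:sym} it gives
\[
\frac{\Rs}{\Ra}\ge
\frac{\gamma^2}{1+\sqrt2/\ln K}\Bigl(1-\frac{\ln K+\gamma}{H_m}\Bigr)
-\frac2{H_m}\,.
\]
The right side tends to $\gamma^2$ as $m\to\infty$. The proof of
Theorem~\ref{thm:main} is complete.

\paragraph{Remark.} Dependence of the kind that Weber exploited on $K_4$ can be
useful in games of this type. Take three equally likely pairs, ignore meetings
outside pair $J$, and allow seven steps. If at each step both players try an
agreed pair with fresh fair coins, then they fail with probability at least
$\frac13(\frac14+\frac14+\frac18)=\frac5{24}$. Instead, let each player
privately choose a favourite pair at random. Two steps are given to each pair
in turn. A player uses the signs $++$ on his favourite, and one of $+-$, $-+$,
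$--$ at random on each other pair. At the seventh step he tries his favourite
with a random sign. The probability of failure is now
$\frac19\cdot\frac12+\frac49\cdot\frac13=\frac{11}{54}<\frac5{24}$. So
independent coins are not best for every deadline. This is why the proof of
Theorem~\ref{thm:plan} needs more than an estimate at each single time.

\section{Other graphs and more players}\label{sec:more}

The strategy of Section~\ref{sec:upper} jumps between attempts, which is
possible only on a complete graph. Suppose instead that each player has a
connected undirected graph on his labels, determined by his signal in the same
way for both players. At each step he may stay still or cross one edge, and
meetings occur only at locations. Attempts of geometrically growing length, as
used on the line by Baston and Gal (1998), show that the loss is still bounded.

\begin{theorem}
In every such two-player game satisfying \eqref{eq:exch}, $\Rs\le11\,\Ra$.
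\end{theorem}

\begin{proof}
Take a deterministic pair of strategies with finite expected meeting time. Let
$\ell_r=(3/2)^{r-\eta}$ for $r\ge1$, where $\eta\in(0,1]$. In attempt $r$ a
player picks a role with a fair coin, follows it for $\lfloor\ell_r\rfloor$
steps, and retraces these steps. Fix nature's draw, and let $T'\le T''$ be the
meeting times under the two assignments of opposite roles. Say that attempt $r$
succeeds if its coins give such an assignment with meeting time at most
$\ell_r$. Let $i'_r$ and $i''_r$ count the terms among $\ell_1,\dots,\ell_r$
that are at least $T'$ and at least $T''$. The first $r$ attempts all fail with
probability
\[
(3/4)^{i'_r-i''_r}\,2^{-i''_r}\le\tfrac12\bigl(2^{-i'_r}+2^{-i''_r}\bigr),
\]
by convexity of integer powers. If $\ell$ is the least term with $\ell\ge T'$,
then summing two geometric series gives $\sum_r2\ell_r2^{-i'_r}\le8\ell$. The
average of $\ell$ over uniform $\eta$ is $T'/(2\ln\frac32)$. The same holds for
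$T''$. The first successful attempt contributes at most $(T'+T'')/2$ in
expectation, since it is at least as likely to use the faster assignment as the
slower. Averaging over nature's draw and using \eqref{eq:exch}, we see that
some fixed $\eta$ multiplies the expected meeting time by at most
$1+4/\ln\frac32<11$.
\end{proof}

Lastly, let there be $k\ge2$ players on a complete graph, who notice nothing
until all $k$ are together. In place of \eqref{eq:exch}, assume that the joint
distribution of their labellings and signals is unchanged by permuting the
players. Let $\rho_k$ be the supremum of $\Rs/\Ra$ over all such games.

\begin{theorem}
For $k$ players in this model,
\[
\frac{k^{k-1}+1}{(k-1)!+1}\le\rho_k\le\frac{4k^{k-1}}{(k-1)!}\,.
\]
Thus $\rho_k$ is of order $e^k/\sqrt k$.
\end{theorem}

\begin{proof}
In each attempt let every player choose one of the $k$ roles uniformly. The
roles fail to be distinct with probability $q=1-k!/k^k$. List the pairs $(j,r)$
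in order of $jq^{-r/2}$. The calculation of Section~\ref{sec:upper} gives the
factor
\[
\sum_{r\ge1}q^{r/2}\cdot\sum_{r\ge1}(1-q)q^{r-1}q^{-r/2}
=\frac{(1+\sqrt q)^2}{1-q}\le\frac{4k^k}{k!}\,.
\]
For the lower bound, place the players in uniformly random order on $k$
locations, one at each, and give them Fan's shared sense of clockwise.
Asymmetric players can try the $(k-1)!$ cyclic orders in turn, so
$\Ra\le((k-1)!+1)/2$. Suppose that at some step a symmetric player is $i$
places clockwise of his start with probability $p_i$. Then all are together at
that step with probability $kp_0p_1\cdots p_{k-1}\le k^{1-k}$. Hence
$P(T>t)\ge1-tk^{1-k}$, and $\Rs\ge(k^{k-1}+1)/2$.
\end{proof}

We have not found the exact constants in these last two theorems. Nor have we
found the largest ratio for a fixed $n$, and the games of
Section~\ref{sec:lower} need very many locations before our bound comes close
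to its limit. For two players on complete graphs of unrestricted size, the
worst-case ratio is $3+2\sqrt2$, and independent coins are enough to
guarantee it.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}\small
\item S. Alpern (1995). The rendezvous search problem. \emph{SIAM J. Control
Optim.} 33, 673--683.
\item E. J. Anderson and R. R. Weber (1990). The rendezvous problem on discrete
locations. \emph{J. Appl. Probab.} 27, 839--851.
\item V. Baston and S. Gal (1998). Rendezvous on the line when the players'
initial distance is given by an unknown probability distribution. \emph{SIAM J.
Control Optim.} 36, 1880--1889.
\item M. Bonamy, M. Pilipczuk, J.-S. Sereni and R. Weber (2023). On the effect
of symmetry requirement for rendezvous on the complete graph. \emph{Math. Oper.
Res.} 48, 942--953.
\item J. Cembrano, F. Fischer and M. Klimm (2026a). Faster symmetric rendezvous
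I: finitely many locations. arXiv:2604.02058.
\item J. Cembrano, F. Fischer and M. Klimm (2026b). Faster symmetric rendezvous
II: asymptotics. arXiv:2612.13935.
\item V. Dani, T. P. Hayes, C. Moore and A. Russell (2016). Codes, lower
bounds, and phase transitions in the symmetric rendezvous problem. \emph{Random
Structures Algorithms} 49, 742--765.
\item D. Du (2026). Anderson--Weber is not asymptotically optimal for symmetric
rendezvous on complete graphs. arXiv:2612.11388.
\item G. Hansel (1964). Nombre minimal de contacts de fermeture n\'ecessaires
pour r\'ealiser une fonction bool\'eenne sym\'etrique de $n$ variables.
\emph{C. R. Acad. Sci. Paris} 258, 6037--6040.
\item G. Katona and E. Szemer\'edi (1967). On a problem of graph theory.
\emph{Studia Sci. Math. Hungar.} 2, 23--28.
\item L. A. Levin (1973). Universal sequential search problems. \emph{Problems
Inform. Transmission} 9, 265--266.
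\item T. S. Motzkin and E. G. Straus (1965). Maxima for graphs and a new proof
of a theorem of Tur\'an. \emph{Canad. J. Math.} 17, 533--540.
\item R. Weber (2009). The Anderson--Weber strategy is not optimal for
symmetric rendezvous search on $K_4$. arXiv:0912.0670.
\item R. Weber (2012). Optimal symmetric rendezvous search on three locations.
\emph{Math. Oper. Res.} 37, 111--122.
\end{list}

\end{document}
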